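# How Slowly Can the Radius Decay? Sharp Convergence Conditions for Flatness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The FAD optimizer of Zhang et al. penalizes zeroth-order and first-order flatness inside a ball of radius $\rho_t$. Its convergence theorem gives the rate $\log T/\sqrt T$ and requires $\rho_t\propto t^{-1/2}$. Later nonconvex analyses of sharpness-aware methods pay an error of order $\rho^2$. We determine the exact price of the radius. For FAD as implemented, with one minibatch per round and a positive constant in the normalization, the error in the squared mean update is $\Theta(\rho^4)$. No regularity of the Hessian is needed. Consequently, the rate $O(1/\sqrt T)$ is guaranteed for $\rho_t\propto t^{-b}$ if and only if $b\ge 1/8$. With Robbins–Monro learning rates $\eta_t$, the gradient at the last iterate tends to zero on every instance if and only if $\sum_t\eta_t\rho_t^4<\infty$. When each gradient query is instead conditionally unbiased and the Hessian is $\nu$-Hölder, the exact condition is $\sum_t\eta_t\rho_t^{2+2\nu}<\infty$.

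## 1 Introduction

Sharpness-Aware Minimization (SAM) [2] and Gradient Norm Aware Minimization (GAM) [3] look for flat minima by evaluating gradients at a distance $\rho$ from the iterate. Zhang et al. [1] combine the two in FAD, an optimizer for domain generalization that uses four gradients per round. The radius is what separates these methods from SGD, so one wants guarantees that keep it as large as possible.

The main theorem of [1], Theorem 3.2, shrinks the radius as $t^{-1/2}$. Its proof treats the flatness terms as an arbitrary bias of size $O(\rho)$. Done carefully, this approach costs $O(\rho^2)$ in the squared stationarity measure [7, 14]. It then permits $\rho_t\propto t^{-1/4}$, and gives asymptotic stationarity when $\sum_t\eta_t\rho_t^2<\infty$.

The bias of FAD, however, has structure. When the four gradients share a minibatch, its leading part is the gradient of a bounded function. When they are sampled afresh, its leading part only moves the point at which the gradient is evaluated. We show that neither effect can keep driving the loss upward, and that the next term can.

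Our contributions are the following.

- We bound the mean FAD update at rate $O(1/\sqrt T)$, with no logarithm, plus a radius term of order $\rho^4$. A matching lower bound shows that $t^{-1/8}$ is the slowest polynomial decay that preserves this rate.
- We give necessary and sufficient conditions on the radius for almost sure stationarity of the last iterate, for both ways of sampling.
- For fresh samples or full gradients and a Lipschitz Hessian, we construct an average along the trajectory whose expected squared gradient norm is $O(1/\sqrt T+\rho^4)$.

SAM is a special case of FAD, so these results also apply to it.

## 2 Related Works

### 2.1 Convergence of flatness-aware optimizers

The schedule $\rho_t\propto t^{-1/2}$ appears in [1, 3, 4] and is still assumed in recent work [5]. Andriushchenko and Flammarion [6] analyze SAM without normalization. For normalized SAM at a fixed radius, Si and Yun [7] bound the squared gradient norm of the iterates up to an additive $O(\rho^2)$ and show that this term cannot be removed. Oikonomou and Loizou [8] allow more general noise than we do. Adly and Le [9] exhibit a floor of order $\rho^2$ on a quadratic and remove it by clipping the perturbation. The method of [10] ties the perturbation to a curvature bound.

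We leave the update rule unchanged. Our bounds are consistent with the lower bounds of [7, 9], which concern the gradient at the iterates. We bound the mean update, or the gradient at an averaged point.

### 2.2 Gradient methods with errors

Khanh et al. [11] prove that the gradients of deterministic normalized SAM tend to zero when $\sum_t\eta_t\rho_t<\infty$. They do not need square-summable learning rates. Nam et al. [12] study almost sure convergence of stochastic SAM. The sufficient condition $\sum_t\eta_t\rho_t^2<\infty$ follows from the descent inequality for biased SGD [14] and the crossing argument of Bertsekas and Tsitsiklis [13]. If the iterates are bounded and the loss has more derivatives than there are dimensions, any vanishing bias is harmless [15]. Neither assumption is made in [1] or here. We know of no earlier necessary and sufficient condition on the radius.

### 2.3 Potentials and averaging

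The interpretation of SAM as a gradient-norm penalty is developed in [16, 17, 18]. Our potential is a finite-difference version of that penalty, which works without Hessians. We smooth it with a Moreau envelope, following Davis and Drusvyatskiy [19]. Averaging to exploit a Lipschitz or Hölder Hessian is used in [20, 21, 22]. We adapt this idea to arbitrarily displaced gradients, choosing the averaging window by a Whitney-type construction.

## 3 Method

We first describe the algorithm and two sampling models. We then give the potential, the rates, and the last-iterate characterization. All proofs are in Appendix A.

**Notations.** The training loss is $f:\mathbb R^d\to\mathbb R$. As in [1], it is $\gamma$-smooth (its gradient is $\gamma$-Lipschitz), $|f|\le M$, and gradients and their observations have norm at most $G$. We fix $\alpha\in[0,1]$, $\beta>0$ and $\xi\ge0$. The schedules $\eta_t$ and $\rho_t$ are deterministic, positive and nonincreasing. We write
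$$U(g)=\frac{g}{\|g\|+\xi},\qquad U(0)=0,\qquad L=(1+3\beta)\gamma,\qquad \bar G=(1+2\beta)G.$$

### 3.1 FAD and Its Sampling Models

In round $t$, FAD [1, Algorithm 1] observes gradients $g_{t,0},\dots,g_{t,3}$ at the points
$$\tilde\theta_{t,0}=\theta_t,\quad \tilde\theta_{t,1}=\theta_t+\rho_tU(g_{t,0}),\quad \tilde\theta_{t,2}=\theta_t+\rho_tU(h_{t,0}),\quad \tilde\theta_{t,3}=\tilde\theta_{t,2}+\rho_tU(g_{t,2}).$$
Here $h_{t,0}=g_{t,1}-g_{t,0}$. With $h_{t,1}=g_{t,3}-g_{t,2}$, the update is
$$\theta_{t+1}=\theta_t-\eta_t\Delta_t,\qquad \Delta_t=g_{t,0}+\beta\big(\alpha h_{t,0}+(1-\alpha)h_{t,1}\big).$$
Thus $\|\Delta_t\|\le\bar G$. The choice $\alpha=\beta=1$ gives SAM.

**Definition 1 (shared sampling).** Batches $W_t$ are i.i.d., and $g_{t,j}=\nabla f_{W_t}(\tilde\theta_{t,j})$. Each $f_W$ is $\gamma$-smooth with $\|\nabla f_W\|\le G$, and $\mathbb Ef_W=f$. The noise is *nondegenerate* if $\sup_\theta\mathbb E\|\nabla f_W(\theta)\|^{-1}\le1/\sigma$ for some $\sigma>0$.

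**Definition 2 (fresh sampling).** Conditionally on all earlier observations, $g_{t,j}$ has mean $\nabla f(\tilde\theta_{t,j})$.

The algorithm of [1] shares the batch, while its convergence proof uses the identities of fresh sampling. Full gradients belong to both models.

**Definition 3.** For $\nu\in[0,1]$, the Hessian is *$\nu$-Hölder* if $\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le K\|\theta-\theta'\|^\nu$ for all $\theta,\theta'$. For $\nu=0$, this holds for every twice differentiable $\gamma$-smooth function.

Let $\bar\Delta_t$ be the conditional mean of $\Delta_t$ given the earlier rounds. In both models,
$$\|\bar\Delta_t-\nabla f(\theta_t)\|\le\beta\gamma\rho_t.\tag{1}$$

*Remark.* As printed, [1, Theorem 3.2] bounds $\sum_{t\le T}\mathbb E\|\Delta_t\|^2$ by $O(\log T/\sqrt T)$. A factor $1/T$ is missing, and $\Delta_t$ has to be replaced by its mean. Indeed, for $f\equiv0$ and observations $\pm G$, the second moment of $\Delta_t$ is a positive constant. We therefore read the theorem as a bound on $\frac1T\sum_{t\le T}\mathbb E\|\bar\Delta_t\|^2$.

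### 3.2 A Potential for the FAD Update

Under shared sampling, define
$$\omega(\rho)=\sup_\theta\mathbb E\,\frac{\gamma^2\rho^2}{\|\nabla f_W(\theta)\|+\xi+\gamma\rho},\qquad 
\varepsilon(\rho)=6\beta\omega(\rho)+\beta(1-\alpha)\min\Big\{\frac{2\gamma^2\rho^2}{\xi+\gamma\rho},\,K_1\rho^2\Big\}.$$
Here $K_1$ is a common Lipschitz constant of the batch Hessians, and $K_1=\infty$ if there is none. We always have
$$\varepsilon(\rho)\le\frac{8\beta\gamma^2\rho^2}{\xi+\gamma\rho}.\tag{2}$$
For nondegenerate noise there is also a bound that does not involve $\xi$:
$$\varepsilon(\rho)\le\beta\Big(\frac{6\gamma^2}{\sigma}+(1-\alpha)K_1\Big)\rho^2,\tag{3}$$
where the second term is absent when $\alpha=1$.

**Proposition 1.** *Under shared sampling there are functions $\Psi_\rho:\mathbb R^d\to\mathbb R$ with*
$$|\Psi_\rho|\le M+2\beta G\rho,\qquad |\Psi_\rho-\Psi_{\rho'}|\le2\beta G|\rho-\rho'|,$$
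*such that*
$$\mathbb E\big[\Psi_{\rho_t}(\theta_{t+1})\mid\theta_t\big]\le\Psi_{\rho_t}(\theta_t)-\frac{\eta_t}2\|\bar\Delta_t\|^2+\eta_t\varepsilon(\rho_t)^2+L\bar G^2\eta_t^2.\tag{4}$$

### 3.3 Convergence Rates

**Theorem 2.** *Under shared sampling, for every $T$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\bar\Delta_t\|^2\le\frac{4M+8\beta G\rho_1}{T\eta_T}+\frac{2L\bar G^2}T\sum_{t=1}^T\eta_t+\frac2T\sum_{t=1}^T\varepsilon(\rho_t)^2.$$
*Under fresh sampling, the same bound holds with $\varepsilon(\rho)$ replaced by $\beta\gamma\rho$.*

The radius term for shared sampling cannot be improved, whatever the learning rates.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For every $\gamma>0$ and $\sigma\ge\xi+\gamma\rho_1$, there is a shared-sampling instance on $\mathbb R^2$, with batch gradient norms in $[\sigma,C\sigma]$, on which*
$$\|\bar\Delta_t\|\ge c\,\beta\gamma^2\rho_t^2/\sigma\qquad\text{for every }t\text{ and every value of }\theta_t.$$

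*Remark.* At a constant radius, the choice $\sigma=\xi+\gamma\rho$ matches (2) up to an absolute constant. Now let $\xi>0$, $\eta_t=\eta_0/\sqrt t$ and $\rho_t=\rho_0t^{-b}$. Theorems 2 and 3 show that
$$\frac1T\sum_{t=1}^T\mathbb E\|\bar\Delta_t\|^2=O(T^{-1/2})\ \text{ on every shared-sampling instance}\quad\Longleftrightarrow\quad b\ge\frac18.$$

For fresh sampling we use the *effective query points*
$$x_t=\theta_t+\beta\rho_t\big(\alpha U(g_{t,0})+(1-\alpha)U(g_{t,2})\big).$$

**Theorem 4.** *Assume fresh sampling and a $\nu$-Hölder Hessian with $\nu\in(0,1]$. Let $t_0\le T$ and $\eta_{t_0}\le1$. There is a randomized convex combination $\bar\theta$ of $\theta_{t_0},x_{t_0},\dots,x_T$, whose weights require no further gradient queries, such that*
$$\mathbb E\|\nabla f(\bar\theta)\|^2\le C\,\frac{1+\sum_{t=t_0}^T\big(\eta_t^2+\eta_t\rho_t^{2+2\nu}\big)}{\sum_{t=t_0}^T\eta_t}.$$
*The constant $C$ depends only on $\nu,K,M,G,\beta$.*

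*Remark.* For $\nu=1$, $\eta_t=\eta_0/\sqrt t$, $t_0=\lceil T/2\rceil$ and a constant radius, the bound is $O(T^{-1/2}+\rho^4)$. It is uniform in the dimension and in $\xi\ge0$.

### 3.4 Convergence of the Last Iterate

**Theorem 5.** *Suppose $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$ and $\rho_t\to0$. Fix one of the following classes of instances, with arbitrary dimension and arbitrary finite constants.*

| Class | Assumptions | $q$ |
|---|---|---|
| (a) | Shared sampling, $\xi>0$ | $4$ |
| (b) | Shared sampling, $\xi\ge0$, nondegenerate noise, and $K_1<\infty$ if $\alpha<1$ | $4$ |
| (c) | Fresh sampling, $\xi\ge0$, $\nu$-Hölder Hessian for a given $\nu\in[0,1]$ | $2+2\nu$ |

*Then $\nabla f(\theta_t)\to0$ almost surely, on every instance of the class and from every starting point, if and only if*
$$\sum_t\eta_t\rho_t^{\,q}<\infty.$$
*If the series diverges, the class contains an instance on $\mathbb R^2$, with a $C^\infty$ loss and a starting point, for which $\limsup_t\|\nabla f(\theta_t)\|\ge1/16$ with probability at least $1/2$.*

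*Remark.* For $\eta_t\propto t^{-a}$ with $1/2<a<1$ and $\rho_t\propto t^{-b}$, the condition is $b>(1-a)/q$. The conditions discussed in Section 2.2 correspond to $q=1$ and $q=2$. Comparing (a) with (c) at $\nu=0$ shows that reusing a smooth minibatch doubles the exponent.

## 4 Discussions

FAD tolerates a much more slowly decaying radius than a generic bias analysis suggests, and the exponents above are exact. The results have several limitations.

First, the $\rho^2$ coefficient in (2) deteriorates as $\xi\to0$, so (3) is the useful bound when $\xi$ is tiny. For shared sampling with $\xi=0$ outside class (b), our proofs show that $q=2$ is sufficient and $q=4$ is necessary. They do not close this gap.

Second, Theorem 5 assumes square-summable learning rates. The schedule $\eta_0/\sqrt t$ is covered only by Theorems 2–4.

Third, the counterexamples have unbounded iterates, as smooth counterexamples must [15]. Those for shared sampling use a continuous batch distribution. Those for fresh sampling use noise that depends on the round and the query point.

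Finally, the potential in Proposition 1 is not the exact worst-case objective that motivates FAD. We make no claim about stationarity for that objective or about generalization.

## References

[1] X. Zhang, R. Xu, H. Yu, Y. Dong, P. Tian, P. Cui. Flatness-aware minimization for domain generalization. ICCV, 2023.

[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] X. Zhang, R. Xu, H. Yu, H. Zou, P. Cui. Gradient norm aware minimization seeks first-order flatness and improves generalization. CVPR, 2023.

[4] J. Zhuang et al. Surrogate gap minimization improves sharpness-aware training. ICLR, 2022.

[5] A. Rossi, F. Campelo, G. L. Oliveira. One size does not fit all: Curvature-aware adaptive perturbation for SAM. arXiv:2610.20415, 2026.

[6] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

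[7] D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.

[8] D. Oikonomou, N. Loizou. Sharpness-aware minimization: General analysis and improved rates. ICLR, 2025.

[9] S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

[10] D. Oikonomou, N. Loizou. Curvature-scaled sharpness-aware minimization: Convergence beyond smoothness. arXiv:2610.29192, 2026.

[11] P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. NeurIPS, 2024.

[12] K. Nam, J. Chung, N. Lee. Almost sure last iterate convergence of sharpness-aware minimization. ICLR Tiny Papers, 2023.

[13] D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM J. Optim., 2000.

[14] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

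[15] V. B. Tadić, A. Doucet. Asymptotic bias of stochastic gradient search. Ann. Appl. Probab., 2017.

[16] Y. Zhao, H. Zhang, X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. ICML, 2022.

[17] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.

[18] E. M. Compagnoni et al. An SDE for modeling SAM: Theory and insights. ICML, 2023.

[19] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[20] C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.

[21] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. ICML, 2022.

[22] N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. Math. Program., 2024.

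## A Omitted proofs

### A.1 Proof of Proposition 1

Fix $\rho$ and drop the index $t$. Put
$$\xi'=\xi+\gamma\rho,\qquad V(g)=\frac g{\|g\|+\xi'},\qquad\chi(s)=\int_0^s\frac{\xi'u}{(u+\xi')^2}\,du.$$
The map $V$ is $C^1$ with symmetric Jacobian, and
$$\|DV(g)\|\le\frac1{\|g\|+\xi'},\qquad DV(g)\,g=\frac{\xi'g}{(\|g\|+\xi')^2}=\nabla_g\,\chi(\|g\|).\tag{5}$$
With $g=\nabla f_W(\theta)$, define
$$k_W(\theta)=\nabla f_W(\theta+\rho V(g))-g,\qquad P_W(\theta)=f_W(\theta+\rho V(g))-f_W(\theta)-\rho\chi(\|g\|).$$
Let $\Phi_\rho=f+\beta\,\mathbb EP_W$ and $v=\nabla f+\beta\,\mathbb Ek_W$. We have $\|k_W\|\le\gamma\rho$. Since $\gamma\rho\le\xi'$, the map $k_W$ is $3\gamma$-Lipschitz, so $v$ is $L$-Lipschitz.

**The field $v$ is nearly a gradient.** Along a line $s\mapsto\theta+su$, the vector $g$ is Lipschitz in $s$. By (5), for almost every $s$,
$$\frac d{ds}P_W=\langle k_W,u\rangle+\rho\,\langle k_W,DV(g)\dot g\rangle.$$
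The last term is at most $\gamma^2\rho^2\|u\|/(\|g\|+\xi')$ in absolute value. Integrating and averaging over $W$ gives
$$\Big|\Phi_\rho(\theta+u)-\Phi_\rho(\theta)-\int_0^1\langle v(\theta+su),u\rangle\,ds\Big|\le\beta\omega(\rho)\|u\|.\tag{6}$$

**The field $v$ is nearly the mean update.** We have $\|U(g)-V(g)\|\le\gamma\rho/(\|g\|+\xi')$, and hence $\mathbb E\|h_0-k_W\|\le\omega(\rho)$.

Next put $u_0=\rho U(g_0)$ and write
$$h_1-h_0=\big[\nabla f_W(\tilde\theta_3)-\nabla f_W(\tilde\theta_2+u_0)\big]+\big[\nabla f_W(\tilde\theta_2+u_0)-\nabla f_W(\tilde\theta_2)-\nabla f_W(\theta+u_0)+\nabla f_W(\theta)\big].$$
We use the elementary inequality
$$\|U(g')-U(g)\|\le2\min\Big\{1,\frac{\|g'-g\|}{\|g\|+\xi}\Big\}.\tag{7}$$
Since $\|g_2-g_0\|\le\gamma\rho$ and $\min\{1,s\}\le2s/(1+s)$, the first bracket has norm at most $4\gamma^2\rho^2/(\|g_0\|+\xi')$.

Since $\|h_0\|\le\gamma\rho$, we have $\|\tilde\theta_2-\theta\|\le\gamma\rho^2/\xi'$. So the second bracket has norm at most $2\gamma^2\rho^2/\xi'$. As a second difference of $\nabla f_W$, it also has norm at most $K_1\rho^2$. Altogether,
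$$\|\bar\Delta-v(\theta)\|\le\varepsilon(\rho)-\beta\omega(\rho).\tag{8}$$

**Dependence on the radius.** Direct differentiation, with $\xi'=\xi+\gamma\rho$, gives
$$\|\partial_\rho(\rho V(g))\|\le1,\qquad\Big|\partial_\rho\frac{\rho\,\xi'u}{(u+\xi')^2}\Big|\le\frac{2\xi'u}{(u+\xi')^2}\le\frac12.$$
Thus $|\partial_\rho P_W|\le2G$. Since $P_W\to0$ as $\rho\to0$, also $|P_W|\le2G\rho$. The envelope
$$\Psi_\rho(\theta)=\min_y\big\{\Phi_\rho(y)+L\|\theta-y\|^2\big\}$$
therefore satisfies the two stated bounds. The minimum is attained because $\Phi_\rho$ is continuous and bounded.

**Descent.** Fix $\theta$, take a minimizer $y$, and set $p=2L(\theta-y)$. Using the same $y$ at the point $\theta+u$ gives
$$\Psi_\rho(\theta+u)\le\Psi_\rho(\theta)+\langle p,u\rangle+L\|u\|^2.\tag{9}$$
Minimality of $y$ and (6) give $\langle v(y)-p,u\rangle+\beta\omega\|u\|\ge0$ for every $u$. Hence $\|v(y)-p\|\le\beta\omega$. Also $\|v(y)-v(\theta)\|\le\|p\|/2$. By (8), $\|p-\bar\Delta\|\le\|p\|/2+\varepsilon$, and so
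$$2\langle p,\bar\Delta\rangle=\|p\|^2+\|\bar\Delta\|^2-\|p-\bar\Delta\|^2\ge\|\bar\Delta\|^2-2\varepsilon^2.$$
Taking $u=-\eta\Delta$ in (9) and averaging proves (4). ∎

### A.2 Proof of Theorem 2

Under shared sampling, let
$$A_t=\mathbb E\Psi_{\rho_t}(\theta_t)+M+2\beta G\rho_t\in[0,\,2M+4\beta G\rho_1].$$
Proposition 1 and $\rho_{t+1}\le\rho_t$ give
$$\frac{\eta_t}2\,\mathbb E\|\bar\Delta_t\|^2\le A_t-A_{t+1}+\eta_t\varepsilon(\rho_t)^2+L\bar G^2\eta_t^2.\tag{10}$$
Under fresh sampling, (1) gives $2\langle\nabla f(\theta_t),\bar\Delta_t\rangle\ge\|\bar\Delta_t\|^2-(\beta\gamma\rho_t)^2$. Smoothness then yields (10) with $A_t=\mathbb Ef(\theta_t)+M$ and $\varepsilon(\rho)=\beta\gamma\rho$.

Divide (10) by $\eta_t/2$ and sum. Since $1/\eta_t$ is nondecreasing, summation by parts gives $\sum_{t\le T}(A_t-A_{t+1})/\eta_t\le\sup_tA_t/\eta_T$. ∎

### A.3 Proof of Theorem 3

We first build mean-zero noise that pushes FAD in a fixed direction. Write $\theta=(y,w)\in\mathbb R^2$. Let $W=(\iota,\varphi)$, where $\iota$ is a uniform sign and $\varphi$ is independent and uniform on $[0,2\pi]$. Define
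$$n_W(y,w)=\iota(2y+w)+\mathbf 1_{\{\iota=1\}}\sin(y+\varphi).$$
Then $\mathbb En_W=0$, each $n_W$ is $1$-smooth, and $1\le\|\nabla n_W\|\le4$.

**Lemma A.1.** *There are absolute constants $c_0,\lambda_0\in(0,1]$ such that the following holds for $\xi\in[0,1]$, $|c|\le1/2$ and $\rho\le\lambda_0$. For the batch losses $cy+n_W$, at every point, $h_0$ and $h_1$ are multiples of $e_1$, and the first coordinate of each has mean at most $-c_0\rho^2$.*

*Proof.* If $\iota=-1$, the batch loss is affine and $h_0=h_1=0$. For $\iota=1$, put
$$a(y)=c+2+\cos y,\qquad v(x)=\frac x{\sqrt{x^2+1}+\xi},\qquad k(y)=a\big(y+\rho v(a(y))\big)-a(y).$$
With $y'=y+\varphi$, we have $h_0=k(y')e_1$ and $h_1=k\big(y'+\rho U(k(y'))\big)e_1$. Averaging over $\varphi$ amounts to averaging over one period.

Taylor's formula gives $k=\rho a'v(a)+\frac12\rho^2a''v(a)^2+O(\rho^3)$. The first term is the derivative of a periodic function. Integrating the second by parts gives
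$$\int_0^{2\pi}k=-\rho^2\int_0^{2\pi}(a')^2\,v(a)\,v'(a)+O(\rho^3).$$
The function $a$ takes values in $[1/2,7/2]$. On this interval $vv'$ is bounded below by a positive constant, uniformly in $\xi\in[0,1]$.

Both $k'$ and $k''$ are $O(\rho)$, so
$$k\big(y+\rho U(k(y))\big)=k(y)+\rho\,k'(y)U(k(y))+O(\rho^3).$$
The middle term is almost everywhere the derivative of the periodic Lipschitz function $\rho\int_0^{k(y)}U$. Its integral vanishes. The claim follows for small $\lambda_0$. ∎

To prove the theorem, take $\ell=\sigma/(\gamma\lambda_0)$ and $f_W(\theta)=\gamma\ell^2n_W(\theta/\ell)$. These losses are $\gamma$-smooth, have mean zero, and have gradient norms in $[\sigma/\lambda_0,4\sigma/\lambda_0]$. After rescaling, the constant in the normalization is $\xi/(\gamma\ell)\le1$ and the radius is $\rho_t/\ell\le\lambda_0$. Lemma A.1 gives
$$\|\bar\Delta_t\|\ge\beta\gamma\ell\,c_0(\rho_t/\ell)^2=c_0\lambda_0\,\beta\gamma^2\rho_t^2/\sigma.\qquad∎$$

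### A.4 Proof of Theorem 4

We need a deterministic lemma on gradient flows whose gradient is evaluated at a displaced point. Let $\nu\in(0,1]$, $q=2+2\nu$ and $Q=2+2/\nu$. Let $x:[0,S]\to\mathbb R^d$ be a step function and $z$ a Lipschitz path with
$$\dot z=-\nabla f(x)+e\quad\text{a.e.}$$
Put $E=\int_0^S(\|e\|^2+\|x-z\|^q)$, and extend $x$ by $x(s)=z(0)$ for $s<0$.

For a compact interval $I\subset(-\infty,S]$ of positive length, let $x_I$ be the mean of $x$ on $I$, and let $\operatorname{Var}_I=|I|^{-1}\int_I\|x-x_I\|^2$. Call $I$ *rough* if $\operatorname{Var}_I\ge|I|^{-2/\nu}$. The quantity $|I|^{2/\nu-1}\int_I\|x-x_I\|^2$ is nondecreasing under inclusion, so an interval that contains a rough interval is rough. Define
$$\ell(s)=\min\big\{1+s,\ \inf\{|I|:I\ni s\text{ is rough}\}\big\},\qquad s\in[0,S].$$
This function is $1$-Lipschitz. It is bounded away from zero because $x$ is bounded. For $\delta\in(0,1/2]$, put $\tau=\delta\ell$ and define the moving average $y$ by
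$$\tau\dot y=x-y,\qquad y(0)=z(0).$$

**Lemma A.2.** *Suppose $f$ has a $\nu$-Hölder Hessian. There are $\delta=\delta(\nu,K)$ and $C=C(\nu,K,M,G)$ such that*
$$\int_0^S\big(\|\nabla f(y)\|^2+\|\dot y\|^2+\ell^{-Q}\big)\le C(1+E).$$

*Proof.* Write $\|\cdot\|_2$ for the norm of $L^2(0,S)$, and let $D^2=\|\nabla f(y)\|_2^2+\|\dot y\|_2^2$, which is finite.

Let $\mu_s$ be the probability measure that gives weight $\exp(-\int_0^s1/\tau)$ to $z(0)$ and weight $\tau(u)^{-1}\exp(-\int_u^s1/\tau)\,du$ to $x(u)$ for $0\le u\le s$. Its mean is $y(s)$. Let $V(s)=\int\|\theta-y(s)\|^2d\mu_s(\theta)$ and $m(s)=\int\nabla f\,d\mu_s$. Then
$$\tau\dot V=\|x-y\|^2-V,\qquad\tau\dot m=\nabla f(x)-m.$$

**Step 1: the averaged gradient is close to the gradient at the average.** Put
$$I_s=[s-\ell(s),s],\qquad R(s)=\ell(s)^{-1/\nu},\qquad A(s)=\int\|\theta-x_{I_s}\|^2d\mu_s(\theta).$$
Shorter intervals ending at $s$ are not rough, so $\operatorname{Var}_{I_s}\le R(s)^2$ by continuity. We claim that, for small $\delta$,
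$$A(s)\le9R(s)^2/\delta.\tag{11}$$

Let $s'=s-\ell(s)/2$ and $J=[s-\ell(s),s']$. By Jensen's inequality, $\|x_J-x_{I_s}\|^2\le2R(s)^2$. On $[s',s]\cap[0,S]$, the function $\ell$ lies between $\ell(s)/2$ and $3\ell(s)/2$. These times therefore contribute at most $2R(s)^2/\delta$ to $A(s)$.

If $s'<0$, the remaining mass is at $z(0)=x_J$, and $A(s)\le4R(s)^2/\delta$.

If $s'\ge0$, the remaining part of $\mu_s$ is $\mu_{s'}$ multiplied by at most $e^{-1/(3\delta)}$. In this case $J\subset I_{s'}$, so $\|x_J-x_{I_{s'}}\|^2\le3R(s')^2$. Also $R(s')^2\le4^{1/\nu}R(s)^2$.

It follows that the finite number $a=\sup_sA(s)/R(s)^2$ satisfies
$$a\le C_\nu e^{-1/(3\delta)}(a+1)+4/\delta.$$
Choosing $\delta$ with $C_\nu e^{-1/(3\delta)}\le1/2$ proves (11).

Since $V\le A$, (11) gives $V^\nu\le9\delta/\tau^2$. Expand $\nabla f$ about $y(s)$. The linear term has $\mu_s$-mean zero, so by Jensen's inequality
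$$\|m-\nabla f(y)\|^2\le K^2V^{1+\nu}\le9K^2\delta\,V/\tau^2.$$
Moreover $(V/\tau)'=\|\dot y\|^2-(1+\dot\tau)V/\tau^2$, with $V(0)=0$ and $|\dot\tau|\le1/2$. Hence $\int_0^SV/\tau^2\le2D^2$, and
$$\|m-\nabla f(y)\|_2\le5K\sqrt\delta\,D.\tag{12}$$

**Step 2: short windows force the average to move.** Extend $y$ by $z(0)$ for $s<0$. On a rough interval $I$ we have $\|x-y\|\le|I|\,\|\dot y\|$. The squared oscillation of $y$ on $I$ is at most $|I|\int_I\|\dot y\|^2$. Thus $\operatorname{Var}_I\le4|I|\int_I\|\dot y\|^2$, and roughness gives
$$|I|^{1-Q}\le4\int_I\|\dot y\|^2.$$

Among the rough subintervals of $[-1,S]$, repeatedly select a shortest one whose interior is disjoint from those already selected. A shortest one exists by compactness. The lengths are bounded below, so this produces a finite family $I^1,I^2,\dots$. Every rough $I\subset[-1,S]$ meets some $I^j$ with $|I^j|\le|I|$.

If $\ell(s)<1+s$, then $s$ lies in a rough subinterval of $[-1,S]$ of length $\ell(s)$. Hence $\ell(s)\ge\max\{|I^j|,\operatorname{dist}(s,I^j)\}$ for some $j$. Since $Q\ge4$,
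$$\int_0^S\ell^{-Q}\le1+\sum_j\int_{\mathbb R}\max\{|I^j|,\operatorname{dist}(s,I^j)\}^{-Q}ds\le1+4\sum_j|I^j|^{1-Q}\le1+16D^2.\tag{13}$$

**Step 3: the average nearly follows the gradient flow.** Put $n=x-z$ and $p=m+(z-y)/\tau$. Then $\dot y+m=p+n/\tau$, and
$$(\tau p)'=-p+u,\qquad u=e-n/\tau+\dot\tau\,m.$$
Consequently
$$(\tau\|p\|^2)'=2\langle p,u\rangle-(2+\dot\tau)\|p\|^2\le\|u\|^2-\tfrac12\|p\|^2.$$
Since $p(0)=\nabla f(z(0))$ and $\tau(0)\le1$, we get $\|p\|_2\le2G+2\|u\|_2$.

Decrease $\delta$ so that $4\delta+5K\sqrt\delta\le1/8$. By (12), $\|m\|_2\le2D$, and therefore
$$\|\dot y+\nabla f(y)\|_2\le2G+2\|e\|_2+3\|n/\tau\|_2+D/8.$$
Hölder's inequality and (13) give
$$\|n/\tau\|_2^2\le\delta^{-2}E^{1/(1+\nu)}(1+16D^2)^{\nu/(1+\nu)}.$$
By Young's inequality, $3\|n/\tau\|_2\le D/8+C\sqrt{1+E}$. Thus
$$\|\dot y+\nabla f(y)\|_2^2\le D^2/8+C(1+E).$$
The left side equals $D^2+2f(y(S))-2f(y(0))\ge D^2-4M$. So $D^2\le C(1+E)$, and (13) completes the proof. ∎

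*Proof of Theorem 4.* Let
$$(a_0,a_1,a_2,a_3)=\big(1-\beta\alpha,\ \beta\alpha,\ -\beta(1-\alpha),\ \beta(1-\alpha)\big).$$
Then $\sum_ja_j=1$, $\Delta_t=\sum_ja_jg_{t,j}$ and $x_t=\sum_ja_j\tilde\theta_{t,j}$. Every query point is within $(2+\beta)\rho_t$ of $x_t$. When $\nabla f$ is expanded about $x_t$, the linear terms cancel, and
$$\Delta_t=\nabla f(x_t)+b_t+\zeta_t,\qquad\|b_t\|\le C\rho_t^{1+\nu}.$$
Here $\zeta_t=\sum_ja_j(g_{t,j}-\nabla f(\tilde\theta_{t,j}))$ is a martingale difference of norm at most $Z=2G\sum_j|a_j|$.

Define $w_{t_0}=0$ and $w_{t+1}=(1-\eta_t)w_t+\eta_t\zeta_t$. Then $\|w_t\|\le Z$ and $\mathbb E\|w_{t+1}\|^2\le(1-\eta_t)\mathbb E\|w_t\|^2+Z^2\eta_t^2$. Summing over $t_0\le t\le T$ gives
$$\sum_t\eta_t\,\mathbb E\|w_t\|^2\le Z^2\sum_t\eta_t^2.\tag{14}$$
The points $z_t=\theta_t+w_t$ satisfy $z_{t+1}=z_t-\eta_t(\nabla f(x_t)+b_t+w_t)$.

Assign to the rounds consecutive time intervals of lengths $\eta_t$, and let $S=\sum_{t=t_0}^T\eta_t$. On the interval of round $t$, let $x=x_t$ and $e=-b_t-w_t$, and let $z$ interpolate linearly from $z_t$ to $z_{t+1}$. There $\|x-z\|\le\beta\rho_t+\|w_t\|+C\eta_t$. Since $q\ge2$, and $\|w_t\|$ and $\eta_t$ are bounded,
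$$E\le C\sum_t\eta_t\big(\rho_t^q+\|w_t\|^2+\eta_t\big).\tag{15}$$
Apply Lemma A.2 on each sample path, and set $\bar\theta=y(s)$ with $s$ independent and uniform on $[0,S]$. Taking expectations and using (14) proves the theorem. ∎

### A.5 Proof of Theorem 5: sufficiency

**Classes (a), (b), and (c) with $\nu=0$.** By (2), by (3), or by the choice $\varepsilon(\rho)=\beta\gamma\rho$, respectively, $\sum_t\eta_t\varepsilon(\rho_t)^2<\infty$. Summing (10) shows that $\sum_t\eta_t\|\bar\Delta_t\|^2<\infty$ almost surely.

Fix $\epsilon>0$. By (1) and $\rho_t\to0$, the rounds with $\|\nabla f(\theta_t)\|>\epsilon$ have finite total learning rate. Hence $\|\nabla f(\theta_t)\|\le\epsilon$ infinitely often. Each passage from above $2\epsilon$ down to $\epsilon$ uses such rounds with total learning rate at least $\epsilon/(\gamma\bar G)$. There are only finitely many passages, so $\limsup_t\|\nabla f(\theta_t)\|\le2\epsilon$.

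**Class (c) with $\nu>0$.** Start the construction of Appendix A.4 at a round with $\eta_{t_0}\le1$. By (14) and (15), $E$ is almost surely bounded as $T\to\infty$. Since $\ell(s)\le1+s$, the values $\ell(s)$ and $y(s)$ do not depend on $S$ once $S\ge2s+1$. They are therefore defined on $[0,\infty)$, and almost surely
$$\int_0^\infty\big(\|\nabla f(y)\|^2+\|\dot y\|^2+\ell^{-Q}\big)<\infty.$$
The function $\|\nabla f(y)\|^2$ and its derivative are integrable, so $\nabla f(y(s))\to0$. Since $\ell$ is $1$-Lipschitz and $\ell^{-Q}$ is integrable, $\ell(s)\to\infty$.

Fix $\epsilon>0$ and let $J=[s-\epsilon,s]$. For large $s$ we have $J\subset I_s$, and
$$\|x_J-x_{I_s}\|^2\le\epsilon^{-1}\ell(s)^{1-2/\nu}\to0.$$
By (11), also $\|y(s)-x_{I_s}\|^2\le A(s)\to0$. If $s$ is the starting time of round $t$, then $\|x_J-\theta_t\|\le\bar G\epsilon+o(1)$. Since $\epsilon$ is arbitrary, $\theta_t-y(s)\to0$, and hence $\nabla f(\theta_t)\to0$. ∎

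### A.6 Proof of Theorem 5: necessity

Suppose $\sum_t\eta_t\rho_t^q=\infty$. We build a bounded loss on $\mathbb R^2$ that depends only on the first coordinate $y$. It consists of long gentle climbs and infinitely many short steep descents. The flatness terms will carry FAD up every climb.

**Step 1: stages.** Let $\epsilon=\beta c_0/4$, with $c_0$ from Lemma A.1. For each negative integer power $r$ of $2$, put
$$J=\{t:2r<\rho_t\le4r\},\qquad S=\sum_{t\in J}\eta_t,\qquad s=\epsilon r^{q/2}.$$
Each $J$ is a finite interval. Summed over $r$, we have $\sum s^2S=\infty$ and $\sum s<\infty$.

Discard the stages with $sS<40$, and also a finite number of initial stages. This removes a finite part of $\sum s^2S$. Label the remaining stages $i=1,2,\dots$ in time order. Below, $o(1)$ denotes a quantity that is uniformly small once enough initial stages are discarded. Implicit constants do not depend on how many are discarded. Define
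$$m_i=\Big\lfloor\min\Big\{\frac{s_iS_i}4,\frac1{32s_i}\Big\}\Big\rfloor,\qquad y_1=0,\qquad y_{i+1}=y_i+m_i+6.$$
Then
$$s_im_i\le\tfrac1{32},\qquad\sum_is_im_i=\infty,\qquad\tfrac12s_iS_i\ge m_i+10.\tag{16}$$

**Step 2: the loss.** Let $N=6+192/\beta$. Fix a smooth $1$-periodic function $B\le6$ that vanishes near the integers, has mean $2$, and satisfies $B(1/2)=-N$. Such a function exists because the negative spike can be made narrow.

Put $\ell_i=1$ in classes (a) and (b), and $\ell_i=r_i$ in class (c). The $i$-th *climb* is $Z_i=[y_i+5,y_{i+1}-1]$. Let $b(y)=B(y/\ell_i)$ on $Z_i$, and $b=0$ off the climbs. Define $f(0)=0$ and
$$f'(y)=-\Lambda(y)^4+\sum_is_i\,b(y)\mathbf 1_{Z_i}(y).$$
With $s_0=s_1$, the function $\Lambda$ is defined recursively:

- On $[y_i,y_i+1]$ it equals $s_{i-1}^{1/4}$.
- On $[y_i+2,y_i+3]$ it equals $1/2$ if $f(y_i)>0$, and $s_i^{1/4}$ otherwise. In the first case we call this interval a *cliff*.
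- On $[y_i+4,y_{i+1}]$ it equals $s_i^{1/4}$.
- It equals $s_1^{1/4}$ on $[-1,0]$ and $0$ on $(-\infty,-2]$.

The remaining unit intervals are filled using one fixed smooth monotone step profile.

The loss gains $s_im_i\le1/32$ on $Z_i$. On the rest of $[y_i,y_{i+1}]$ it loses between $1/16$ and $3/8$ if there is a cliff, and at most $6s_{i-1}$ otherwise. Therefore
$$-\tfrac38-6\sum_{j\ge0}s_j\le f(y_i)\le\tfrac1{32}.$$
The oscillation of $f$ on $[y_i,y_{i+1}]$ is uniformly bounded, so $f$ is bounded. There are infinitely many cliffs, since otherwise (16) would give $f(y_i)\to\infty$. We have $|f'|=1/16$ on cliffs and $|f'|\le1/2$ everywhere.

In classes (a) and (b), every derivative of $f$ is bounded. In class (c), the term $s_ib\mathbf 1_{Z_i}$ contributes $O(r_i^\nu)$ to $f''$ and $O(r_i^{\nu-1})$ to $f'''$. These terms have disjoint supports, so $f''$ is bounded and $\nu$-Hölder.

For the next two steps, let $y\in[y_i-\frac12,y_{i+1}+\frac12]$ and $t\ge\min J_i$, so that $\rho:=\rho_t\le4r_i$. Here $\Lambda(y)\ge s_i^{1/4}\ge\epsilon^{1/4}r_i^{1/2}$, and $\Lambda'$ is bounded. Hence
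$$\Lambda(y')^4=(1+o(1))\Lambda(y)^4\qquad\text{whenever }|y'-y|\le2\rho.\tag{17}$$
We will choose the noise so that, at an iterate with first coordinate $y$,
$$\langle\bar\Delta_t,e_1\rangle\le-s_i/2\qquad\text{if }t\in J_i\text{ or }\operatorname{dist}(y,Z_i)\ge\tfrac14.\tag{18}$$
Put $\sigma=1+\xi$.

**Step 3: noise for classes (a) and (b).** Take $f_W=f+\sigma n_W$, with $n_W$ from Appendix A.3. These losses have bounded derivatives of every positive order, and their gradient norms are at least $\sigma$. So the instance is in class (b), and in class (a) when $\xi>0$.

Compare it with the *frozen* instance in which $f'$ is replaced by the constant $f'(y)$. After division by $\sigma$, Lemma A.1 applies. It shows that the first coordinate of the frozen mean update is at most $f'(y)-\beta c_0\rho^2$.

Let $\vartheta=\sup_{|y'-y|\le2\rho}|f'(y')-f'(y)|$. By (17) and $\ell_i=1$, we have $\vartheta=o(1)\Lambda(y)^4$. For a given batch, let $k$ and $\hat k$ be the first coordinate of $h_0$, as a function of position, in the true and frozen instances. The second coordinate of $h_0$ is zero in both. Since the batch gradients have norm at least $\sigma$, (7) gives $|k-\hat k|=O(\vartheta)$ within distance $\rho$ of $y$.

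The two values of $h_1$ have first coordinates $k(y+\rho U(k(y)))$ and $\hat k(y+\rho U(\hat k(y)))$. If $\iota=-1$, then $\hat k\equiv0$ and they differ by $O(\vartheta)$. If $\iota=1$, then $\hat k'=O(\rho)$ and they differ by
$$O\big(\vartheta+\rho^2\,|U(k(y))-U(\hat k(y))|\big).$$
When $|\sin(y+\varphi)|\ge\sqrt\rho$, the expansion in Lemma A.1 gives $|\hat k(y)|\ge c\rho^{3/2}$ for a constant $c>0$. By (7), the difference is then $O(\vartheta)$. The remaining phases have probability $O(\sqrt\rho)$.

The two mean updates therefore differ by $O(\vartheta+\rho^{5/2})$, and
$$\langle\bar\Delta_t,e_1\rangle\le f'(y)+o(1)\Lambda(y)^4-\tfrac12\beta c_0\rho^2.$$
Off $Z_i$, this is at most $-\Lambda(y)^4/2\le-s_i/2$. On $Z_i$ with $t\in J_i$, it is at most $6s_i-2\beta c_0r_i^2=-2s_i$. This proves (18).

**Step 4: noise for class (c).** Let $\kappa=\sigma/(\sigma+\xi)\ge1/2$. For a query in round $t$ at a point with first coordinate $y'$, define a unit vector $e$ as follows.

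- If, for some $j$, we have $t\in J_j$, $y'\in Z_j$ and $b(y')>0$, choose $e$ so that $y'+\kappa\rho_t\langle e,e_1\rangle$ is the midpoint of the period of $b$ containing $y'$. This is possible because $\kappa\rho_t\ge r_j$.
- Otherwise take $e=e_2$.

The oracle returns $\nabla f$ plus a freshly drawn uniform choice from the list $\sigma e,-\sigma e,\sigma e_2,-\sigma e_2$. This is fresh sampling with bounded observations.

If $\operatorname{dist}(y,Z_i)\ge1/4$, then (17) and conditional unbiasedness give $\langle\bar\Delta_t,e_1\rangle=-(1+o(1))\Lambda(y)^4$, which implies (18).

Now let $t\in J_i$ and $\operatorname{dist}(y,Z_i)<1/4$. At all four query points, $f'=s_i(b-1)=O(s_i)$. For an observation $g$ at $y'$, put
$$H(y')=\mathbb E\big[b\big(y'+\rho\langle U(g),e_1\rangle\big)-b(y')\big].$$
The direction $U(g)$ differs from the normalized noise by $O(s_i)$. Since $\rho\,|b'|=O(1)$, this changes the value of $b$ by $o(1)$.

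If $b(y')\le0$, the noise is vertical and $H(y')=o(1)$. If $b(y')>0$, one of the four outcomes lands on the spike, one lands where $b\le6$, and two are vertical. Then $H(y')\le(6-N)/4+o(1)$. In particular, $H\le o(1)$ in both cases.

Let $\tilde y_2$ be the first coordinate of $\tilde\theta_{t,2}$. Conditional unbiasedness gives
$$\langle\bar\Delta_t,e_1\rangle=s_i\big[b(y)-1+\beta\alpha H(y)+\beta(1-\alpha)\,\mathbb EH(\tilde y_2)\big].$$
If $b(y)\le1/4$, the bracket is at most $-3/4+o(1)$.

Suppose $b(y)>1/4$. With probability at least $1/8$, the first two noise vectors are vertical and opposite. Then $h_{t,0}=\pm2\sigma e_2+O(s_i)$, so $\tilde y_2=y+O(s_i\rho)$ and $b(\tilde y_2)>0$. The bracket is therefore at most
$$5+\beta(6-N)/32+o(1)=-1+o(1).$$
This proves (18).

**Step 5: the iterates cross infinitely many cliffs.** Let $Y_t$ be the first coordinate of $\theta_t$, and let $t_1=\min J_1$. Its increments are $-\eta_t\langle\bar\Delta_t,e_1\rangle$ plus martingale differences bounded by $2\bar G\eta_t$.

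Discard enough initial stages that $\bar G\eta_{t_1}\le1/8$ and $\sum_{t\ge t_1}\eta_t^2$ is small. By Doob's maximal inequality, with probability at least $1/2$, the sum of the martingale differences over every interval of rounds from $t_1$ onward is at most $1/8$ in absolute value. We work on this event. Start from $Y_1=\bar G\sum_{t<t_1}\eta_t$, so that $Y_{t_1}\ge y_1$.

By (18), the drift on $[y_i-\frac12,y_i]$ is positive in all rounds from $\min J_{i-1}$ onward, where we set $J_0=J_1$. Once $Y_t\ge y_i$ at such a round, the iterates never fall below $y_i-\frac12$. Indeed, an excursion below $y_i$ starts at or above $y_i-\frac18$ and can lose at most another $\frac18$.

Suppose this has happened by round $\min J_i$, as it has for $i=1$. If $Y_t<y_{i+1}$ throughout $J_i$, then (16) and (18) show that $Y$ advances during $J_i$ by at least
$$\tfrac12s_iS_i-\tfrac18>m_i+7.$$
So in every case $Y_t\ge y_{i+1}$ at some round between $\min J_i$ and $\max J_i+1\le\min J_{i+1}$.

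By induction, $Y_t\to\infty$. The steps have length at most $1/8$ and the cliffs have length $1$, so the iterates visit infinitely many cliffs. Hence $\limsup_t\|\nabla f(\theta_t)\|\ge1/16$ with probability at least $1/2$. ∎
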